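# Identifying the Effects of Added Events under Hidden Confounding in Saturated Graphical Event Models

Claude

*Autonomous unpublished manuscript*

(With an Appendix Containing Proofs)

## Abstract

Models of event streams are often learned in order to predict what would happen if one acted on the system. Hidden common causes usually prevent this. In a Bayesian network, one hidden parent shared by a cause and its effect already leaves the effect undetermined.

We show that the truncated counts used in Timescale Graphical Event Models (TGEMs) can remove this obstacle. Call a label *saturated* if its rate is positive, a vanishingly short burst of its events acts like one event, and each of its events immediately multiplies its rate by a factor depending only on the observed past. For processes with bounded intensities, we prove that the law of the observed events determines the effect of adding events with saturated labels, whatever the hidden confounders and mediators are. Among interventions that replace a rate by a fixed function of that rate, exactly the additive shifts are identified. In particular, suppression is not. Finally, consider threshold-one TGEMs with bounded total rate, horizon and number of interval endpoints, and a label with no self-loop whose rate is bounded away from zero and takes at most $m\ge3$ values. The minimax error for learning the effect of one added event from one realization of length $T$ is $T^{-\Theta(1/\min\{m,\sqrt{\log T}\})}$.

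## 1 Introduction

Suppose that alerts in a datacenter log tend to be followed by restarts. An operator may want to know what an additional alert would do. A perfect predictive model of the log does not answer this, because an unlogged overload may be causing both kinds of event. The same difficulty arises with messages in social networks and with treatments in health records.

Gunawardana and Meek (2016) introduced TGEMs, in which each rate depends on truncated counts of past events in a finite set of lag intervals. They proved that these models approximate bounded, smooth, finite-horizon processes, and gave conditions under which they can be learned from one fully observed realization. We ask what such models reveal about interventions when part of the system is hidden.

The answer comes from the truncation. When counts are truncated at one, a burst of $k$ nearly simultaneous events has the same consequences as a single event. It does not carry the same evidence: if the true rate at that moment is $r$, the likelihood of the burst contains the factor $r^k$. Comparing bursts of different sizes therefore varies the confounding while holding the cause fixed. An event added from outside has the same consequences again, but carries no evidence. It corresponds to the exponent $k=0$, and the positive exponents determine it.

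We make three contributions.

1. **Identification.** For saturated labels, the observed law determines the joint law of the observed events and the true rates at which events with those labels occurred (Theorem 2). It therefore determines the effects of injecting such events and of shifting their rates (Theorem 3). Hidden labels may have unlimited memory, respond to observed events, and be modulated by any exogenous process. No instrument, proxy, faithfulness or genericity assumption is used.
2. **Its limits.** No other function of a rate defines an identified intervention, even in five-label TGEMs with positive parameters (Theorem 5). Neither of the two conditions on bursts can be dropped (Proposition 6).
3. **Learning rates.** For bounded threshold-one TGEMs and a label with no self-loop, we estimate the effect of an added event from a single realization without modelling the hidden labels. A lower bound matches its rate up to a constant factor in the exponent (Theorem 7).

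## 2 Related Work

In Bayesian networks, the effects identifiable from the graph were characterized by Shpitser and Pearl (2006). For point processes, the corresponding graphs were developed by Didelez (2008), and hidden labels were studied by Meek (2014) and Mogensen and Hansen (2020). The identification results of Røysland et al. (2025) and Ryalen et al. (2026) rely on graphical or exchangeability conditions that restrict confounding. Jiang et al. (2023) allow confounding but need an instrument.

The closest identification result we know is that of Abbring and van den Berg (2003), who use the timing of events to separate treatment effects from selection without an instrument. They assume mixed proportional hazards with hidden heterogeneity that is constant in time. We instead restrict how the treatment acts, and leave the hidden dynamics free. Our repeated events resemble the negative control exposures of proximal inference (Miao et al., 2018), but we need neither an outcome proxy nor a completeness assumption.

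Short patterns of nearby events were used by Gaitonde et al. (2024) for Glauber dynamics, and by Mossel and Sridhar (2026) for Hawkes processes. Both recover edges among observed nodes when other nodes are hidden. We borrow the idea of reading moments of a latent rate from such patterns. Our target is the law of the process under intervention, including effects that pass through hidden labels.

Extrapolating a Poisson mixture to its zero class goes back to Good and Toulmin (1956) and Efron and Thisted (1976). Our rate analysis adapts the moment matching and moment projection arguments of Wu and Yang (2019, 2020) to a dependent stream with feedback. To our knowledge, saturation has not previously been shown to identify interventions under unrestricted hidden dynamics.

## 3 Background

### 3.1 Event Models with Hidden Labels

The finite label set $\mathcal L$ consists of observed labels $\mathcal O$ and hidden labels. We write $z$ for a finite sequence of events $(t,l)$ in $(0,T]\times\mathcal L$, and $x$ and $u$ for its observed and hidden parts. The measure $dz=dx\,du$ sums over lengths and labels and integrates over ordered times.

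A *model* consists of a hidden random variable $\xi$, with any law on any measurable space, and bounded measurable intensities $\lambda_l(t|z,\xi)\ge0$ that depend on $z$ only through the events before $t$. The variable $\xi$ may be the whole path of an exogenous process. Starting from an empty history, the complete and observed densities are

$$p(z|\xi)=\prod_{(t,l)\in z}\lambda_l(t|z,\xi)\;e^{-\sum_l\int_0^T\lambda_l(t|z,\xi)dt},\qquad q(x)=\mathbf E_\xi\int p(x,u|\xi)\,du. \tag{1}$$

A label has *no self-loop* if its intensity does not depend on its own events. It may still influence itself through other labels.

A *timescale* is a finite partition of some $(0,t_h]$ into intervals $(\alpha,\beta]$. In a TGEM there is no $\xi$, and each edge of a directed graph on $\mathcal L$ carries a timescale. The intensity of a label is a function of the numbers of parent events whose lags fall in these intervals, each truncated at a threshold $K$. Recursive TGEMs (RTGEMs) have timescales generated from one initial interval by halving intervals and doubling horizons. Following Gunawardana and Meek (2016), we take $K=1$ unless stated otherwise.

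### 3.2 Interventions

Fix a set $\mathcal A\subseteq\mathcal O$ of labels on which we act. We read the intensities causally: an intervention leaves every intensity function that it does not name unchanged.

- An *injection schedule* adds finitely many events, with labels in $\mathcal A$, at given times. They enter the history like natural events, and natural events continue to occur.
- An *injection policy* adds such events at bounded rates that may depend on the observed past and on which earlier events were injected.
- A *shift* replaces each $\lambda_a$, $a\in\mathcal A$, by $\lambda_a+\nu_a(t|x)$. Here $\nu_a$ is a bounded function of the observed past. It may be negative, provided that the sum is non-negative.

**Definition 1.** A quantity is *identified* in a class of models if it takes the same value in any two models of the class that have the same law of $x$.

The two models may have different hidden labels, graphs and timescales.

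## 4 Identification

We first define the models to which our results apply. We then show what they identify and what they do not.

### 4.1 Saturated Models

Suppose the $\mathcal A$-events of $z$ are at times $t_1<\dots<t_n$. Let $k=(k_1,\dots,k_n)$ be non-negative integers with sum $|k|$. For $s\in(0,\epsilon)^{|k|}$, let $z^s$ be $z$ together with $k_i$ *repeats* of its $i$th $\mathcal A$-event, at times $t_i+s_{i,1},\dots,t_i+s_{i,k_i}$. We say that $g(s)\to g$ *in mean* if $\epsilon^{-|k|}\int|g(s)-g|\,ds\to0$ as $\epsilon\to0$.

**Definition 2.** A model is *saturated* at $\mathcal A$ if $\lambda_a>0$ for $a\in\mathcal A$, and there are positive measurable functions $\gamma_a(t|x)$ of the observed past such that the following hold for almost every $(z,\xi)$ and every $k$.

- **(S1)** For each label $l$, $\lambda_l(t|z^s,\xi)\to\lambda_l(t|z,\xi)$ in mean, at almost every $t$ and at each event time of $z$.
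- **(S2)** At each repeat of an event $(t_i,a)$, $\lambda_a(t_i+s_{i,j}|z^s,\xi)\to\gamma_a(t_i|x)\,\lambda_a(t_i|z,\xi)$ in mean.

The functions $\gamma_a$ need not be known.

For our main example, fix a timescale and let $c(z,t)$ be the vector of truncated counts of the labels in $\mathcal A$. A model has *count form* if

$$\lambda_l(t|z,\xi)=F_l\big(t,\;c(z,t),\;y_{<t},\;\xi\big)\quad\text{for all } l\in\mathcal L,$$

where $y$ consists of the events with labels outside $\mathcal A$ and the $F_l$ are arbitrary bounded measurable functions. Every TGEM has count form, after passing to a common refinement of its timescales. For a count vector $j$, let $j^a$ be $j$ with the count of $a$ in the first interval set to one.

**Proposition 1.** *Suppose $\lambda_a>0$ for $a\in\mathcal A$. The model is saturated in each of the following cases.*

*(a) It has count form with $K=1$, and for $a\in\mathcal A$ the ratio $F_a(t,j^a,y,\xi)/F_a(t,j,y,\xi)$ depends neither on $\xi$ nor on hidden events.*

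*(b) $\mathcal A=\{a\}$, $a$ has no self-loop, and the other intensities depend on $a$-events only through the time since the last one, and do so continuously.*

*(c) $\mathcal A=\{a\}$, $a$ has no self-loop, and the other intensities ignore every $a$-event that follows another $a$-event within a fixed time $w>0$.*

Case (a) covers every threshold-one TGEM in which the labels in $\mathcal A$ have positive rates and no self-loops. It also allows self-dependence that starts after a delay, and self-excitation or self-inhibition that enters as a separate multiplicative factor. Case (c) describes systems that log all triggers but discard duplicates before acting on them.

**Example 1.** Let the rate $r$ of alerts be 2 during a hidden overload and 1 otherwise, each half of the time. Let $Y$ indicate a restart after an alert is injected, so that we want $\theta=\mathbf E[Y]$. Single alerts reveal $M_1=\mathbf E[rY]$, and close pairs reveal $M_2=\mathbf E[r^2Y]$. Since $(3r-r^2)/2=1$ at both rates,

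$$\theta=(3M_1-M_2)/2.$$

If restarts follow overloads regardless of alerts, then $(M_1,M_2)=(1,2)$ and $\theta=1/2$. If instead an alert causes a restart with probability $2/3$, then $(M_1,M_2)=(1,5/3)$ and $\theta=2/3$. In both cases restarts follow two thirds of natural alerts. The pairs tell the cases apart.

### 4.2 Rates and Effects

In general the possible rates are unknown and may form a continuum. They can nevertheless be recovered in distribution, jointly with the entire observed past and future.

**Definition 3.** The *rate-marked sequence* is the observed sequence $x$ with each event $(t,a)$, $a\in\mathcal A$, marked by its true intensity $\lambda_a(t|z,\xi)$.

**Theorem 2.** *In the class of models saturated at $\mathcal A$, the law of the rate-marked sequence is identified.*

The marks are the propensities that would be used for inverse weighting if nothing were hidden. This gives our main result.

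**Theorem 3.** *Two models that are saturated at $\mathcal A$ and have the same observed law also have the same observed law*

*(a) under every shift that keeps their intensities non-negative;*

*(b) under every injection policy;*

*(c) under almost every injection schedule, and under every schedule if both models have count form.*

In particular, the observed law determines whether injecting $a$-events at a bounded rate can change the law of $b$. This holds even if every causal path from $a$ to $b$ is hidden and the two labels share hidden causes.

Both theorems rest on the following formula, in which $r_i=\gamma_a(t_i|x)\lambda_a(t_i|z,\xi)$ is the *repeat rate* of the event $(t_i,a)$.

**Lemma 4.** *In a saturated model, for almost every $x$ and every $k$,*

$$\lim_{\epsilon\to0}\epsilon^{-|k|}\int_{(0,\epsilon)^{|k|}}q(x^s)\,ds=\mathbf E_\xi\int p(x,u|\xi)\prod_i r_i^{k_i}\,du .$$

### 4.3 The Limits of Identification

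Bursts reveal the rate at times when an event occurs. Suppressing or thinning events also changes the likelihood of the silent periods, by a factor that depends on the rate during those periods. A shift changes it only by an observed factor. This distinction turns out to be exact.

**Theorem 5.** *Let $J\subset(0,\infty)$ be bounded, and let $\psi:J\to[0,\infty)$ be bounded and measurable. In the class of models saturated at $\{a\}$ whose intensity $\lambda_a$ takes values in $J$, the observed law under the intervention $\lambda_a\mapsto\psi(\lambda_a)$ is identified if and only if $\psi(r)-r$ is constant on $J$.*

*If it is not constant, identification already fails for two RTGEMs with three observed labels, two hidden labels, positive parameters and no self-loops.*

Suppression is the case $\psi=0$, and thinning is the case $\psi(r)=\alpha r$ with $0<\alpha<1$.

Both (S1) and (S2) are needed.

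**Proposition 6.** *Consider models of count form with $\mathcal A=\{a\}$ and $\lambda_a>0$.*

*(a) Suppose the threshold is $K$ and $a$ has no self-loop. The observed laws under injection of a burst of $n\ge1$ coincident $a$-events are identified for all injection times if and only if $n\ge K$.*

*(b) If $K=1$ but the self-dependence of $a$ is unrestricted, the effect of one injected event is not identified.*

## 5 Learning from a Single Realization

Let $\mathcal C_m=\mathcal C_m(\rho,B,t_h)$ be the class of threshold-one TGEMs, with non-negative parameters and any finite number of hidden labels, that satisfy the following conditions.

- The total intensity of all labels is at most 1. This fixes the unit of time.
- The label $a$ has no self-loop. Its intensity is at least $\rho$ and takes at most $m$ values, where $m=\infty$ means no restriction.
- The timescales have at most $B$ distinct positive endpoints in total, none larger than $t_h$.

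Fix $\Delta>0$. An *outcome* $Y_t\in[0,1]$ is a fixed measurable function of the observed events in $(t,t+\Delta]$ with labels other than $a$, with times measured from $t$. Let $\theta(t)$ be its mean when one $a$-event is injected at time $t$. Our target is $\theta=\lim_{t\to\infty}\theta(t)$, which we show exists.

Algorithm 1 estimates the moments of Example 1 and extrapolates them to order zero.

**Algorithm 1** BURSTESTIMATE$(x,T,k,\rho)$

1. Set $\delta=4kT^{-1/(k+2)}$ and $n=\lfloor (T-\Delta)/\delta\rfloor$.
2. For $0\le i<n$, let $N_i$ be the number of $a$-events in the slot $(i\delta,(i+1)\delta]$.
3. For $1\le j\le k$, set $\hat M_j=\frac1{n\delta^j}\sum_i (N_i)_j\,Y_{i\delta}$, where $(N)_j=N(N-1)\cdots(N-j+1)$.
4. Among measures on $[\rho,1]$ of mass at most one, choose $\hat\mu$ to minimize $\max_j|\int r^jd\hat\mu-\hat M_j|$, breaking ties by smallest mass.
5. Return the total mass $\hat\theta$ of $\hat\mu$.

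Step 4 is a convex program. The algorithm uses no knowledge of the graph, the timescales or the hidden labels.

**Theorem 7.** *Fix $\rho\in(0,1)$, $B\ge2$ and $t_h,\Delta>0$. There are positive constants $c_0,c,C,T_0$, depending only on these, such that the following hold for $T\ge T_0$ and $3\le m\le\infty$, with $m_T=\min\{m,\sqrt{\log T}\}$.*

*(a) For every outcome, Algorithm 1 with $k=\min\{2m+1,\lfloor c_0\sqrt{\log T}\rfloor\}$ satisfies*
$$\sup_{\mathcal C_m}\mathbf E|\hat\theta-\theta|\le T^{-c/m_T}.$$

*(b) If $\mathcal O=\{a,b\}$ and $Y_t$ indicates that no $b$-event occurs in $(t,t+\Delta]$, then every estimator satisfies*
$$\sup_{\mathcal C_m}\mathbf E|\hat\theta-\theta|\ge T^{-C/m_T}.$$

The rate is thus polynomial when $a$ has boundedly many parents. Without a bound on $m$, it is $\exp(-\Theta(\sqrt{\log T}))$.

Consistency needs no prior bounds. Take $m=\infty$ and an increasing sequence of classes in which all the bounds, including that on the total intensity, are relaxed without limit. Switch to the estimator for the $n$th class once its error bound is below $1/n$. The result is consistent for every threshold-one TGEM in which $a$ has positive rates and no self-loop.

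## 6 Conclusions

For saturated labels, observational data determine the effect of adding events under unrestricted hidden dynamics with bounded intensities. They need not determine the effect of suppressing events. In the TGEM classes of Section 5, the effect of an added event can be learned from one stream, and we have found the best possible rate up to a constant factor in its exponent.

Saturation is a substantive causal assumption. A process may be close to a saturated TGEM without being saturated, so universal approximation does not extend our conclusions to all processes. Our argument also uses exact timestamps.

Several questions remain. It would be useful to have sharp bounds on effects when saturation is approximate or timestamps are rounded, and sharp bounds on the effect of suppression. Learning rates for whole policies, and for labels with self-loops, are also open.

## A Proofs

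### A.1 Identification

Throughout, $\Lambda$ is a common upper bound on the intensities of the models being compared.

**Proof of Proposition 1.** (a) Suppose the distance from $t$ to each $\mathcal A$-event of $z$ is not a positive endpoint of the timescale. For small $\epsilon$, each repeat is then counted at time $t$ in the same interval as its original, or neither is counted. Since $K=1$, we get $c(z^s,t)=c(z,t)$. This applies to all but finitely many $t$ and, for almost every $z$, to every event time of $z$. So (S1) holds.

For (S2), let $j=c(z,t_i)$. For almost every $z$ and small $\epsilon$, the count vector of $z^s$ at any repeat of $(t_i,a)$ is $j^a$. The intensity of a repeat at time $t'$ is therefore $G(t')$, where $G(t)=F_a(t,j^a,y_{<t},\xi)$. Given $(y,\xi)$, there are finitely many such functions $G$, and they do not depend on the $\mathcal A$-events. By the Lebesgue differentiation theorem and Fubini's theorem, for almost every $(z,\xi)$ each $t_i$ is a Lebesgue point of all of them. Hence $G(t')\to G(t_i)$ in mean. This is (S2), with $\gamma_a$ equal to the stated ratio.

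In (b) and (c), $\lambda_a$ does not depend on $a$-events, so the same argument gives (S2) with $\gamma_a=1$. In (b), for fixed $t$ and small $\epsilon$, repeats change the time since the last $a$-event by at most $\epsilon$. This gives (S1). In (c), almost every $z$ has no two $a$-events exactly $w$ apart. For small $\epsilon$, the events that are not ignored are then the same in $z^s$ and $z$, which again gives (S1). □

**Proof of Lemma 4.** Fix $(z,\xi)$ satisfying Definition 2, and consider the factors of $p(z^s|\xi)$ in (1).

- By (S1), the factor of each original event converges in mean to its factor in $p(z|\xi)$.
- By (S2), the factor of each repeat of the $i$th $\mathcal A$-event converges in mean to $r_i$. In particular, $r_i\le\Lambda$.
- By (S1), Fubini's theorem and bounded convergence, the exponential factor converges in mean to that of $p(z|\xi)$.

These finitely many factors are bounded, so their product converges in mean to $p(z|\xi)\prod_i r_i^{k_i}$.

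For almost every $x$, this holds for almost every $(u,\xi)$. Moreover $p(z^s|\xi)\le\Lambda^{|x|+|k|+|u|}$, and $\int\Lambda^{|u|}du\le e^{\Lambda T|\mathcal L|}$. Dominated convergence completes the proof. □

**Proof of Theorem 2.** Take two saturated models with $q=q'$ almost everywhere. The map $(x,s)\mapsto x^s$ is piecewise an invertible linear change of variables, so preimages of null sets are null. Letting $\epsilon\to0$ along a sequence, we see that the limits in Lemma 4 agree in the two models, for almost every $x$ and all $k$.

These limits are the mixed moments of a finite measure on $[0,\Lambda]^n$, namely the image of $p(x,u|\xi)\,du\,P(d\xi)$ under $(r_1,\dots,r_n)$. By the Weierstrass theorem they determine that measure. So the joint law of $x$ and the repeat rates is the same in both models.

It remains to identify $\gamma_a$. For any non-negative function $g(t|x)$ of the observed past, the defining property of the intensity gives

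$$\mathbf E\sum_{(t_i,a)\in x}\frac{g(t_i|x)}{r_i}=\mathbf E\int_0^T\frac{g}{\gamma_a\lambda_a}\,\lambda_a\,dt=\mathbf E\int_0^T\frac{g}{\gamma_a}\,dt .$$

The left side is the same in both models. Taking $g=\gamma_a\mathbf 1(\gamma_a<\gamma_a')$ yields

$$\mathbf E\int_0^T(1-\gamma_a/\gamma_a')\,\mathbf 1(\gamma_a<\gamma_a')\,dt=0 .$$

By this and the symmetric identity, $\gamma_a=\gamma'_a$ outside a set of $dt\times P$ measure zero. That set is predictable and the intensities are bounded, so almost surely it contains no $a$-event. Dividing each $r_i$ by $\gamma_a(t_i|x)$ therefore gives the same rate-marked law in both models. □

**Proof of Theorem 3.** Write the common rate-marked law as $dx\,\mu_x(d\lambda)$, where $\lambda=(\lambda_1,\dots,\lambda_n)$ is the vector of marks.

(a) By (1), a shift multiplies the complete density by a function of $x$ and the marks. The shifted observed density is

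$$e^{-\sum_{a}\int_0^T\nu_a(t|x)dt}\int\prod_i\Big(1+\frac{\nu_{a_i}(t_i|x)}{\lambda_i}\Big)\,\mu_x(d\lambda),$$

where $a_i$ is the label at $t_i$. This is the same in both models.

(c) Under a schedule $S$, the complete density of the natural events $z$ is $p(z\cup S|\xi)$ with the intensity factors of the injected events removed. The observed natural events therefore have density

$$q^S(x)=\int\prod_{i\in S}\lambda_i^{-1}\,\mu_{x\cup S}(d\lambda). \tag{2}$$

This agrees in the two models for almost every $(x,S)$, which proves the first claim.

Now suppose the model has count form, and let the times of $S'$ tend to those of $S$. At all but finitely many times, the count vectors under $S'$ eventually equal those under $S$. The complete densities thus converge for almost every $z$, and in $L^1$ by Scheffé's lemma. Equality of the laws extends from almost every schedule to every schedule.

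(b) Under a policy, the joint density of the injected and natural observed events is (2) multiplied by the policy's own likelihood factor. That factor is a known function of $(x,S)$. □

### A.2 The Limits of Identification

By changing the unit of time, we may take $T=2$ in the counterexamples.

**Proof of Theorem 5.** If $\psi(r)-r$ is constant, apply Theorem 3(a). Otherwise choose $r_0,r_1\in J$ with

$$d=(\psi(r_1)-r_1)-(\psi(r_0)-r_0)\ne0 .$$

Let the hidden labels $v_1,v_2$ be independent unit-rate Poisson processes. Let $S_e(t)$ indicate a $v_e$-event in $[t-1,t)$. The observed labels are $a,a',b$, and $G(t)$ indicates that $[t-2,t)$ contains no event of $a$ or $a'$. For $e\in\{1,2\}$, model $e$ has

$$\lambda_a=r_{S_1(t)},\qquad \lambda_{a'}=r_{1-S_1(t)},\qquad \lambda_b=1+G(t)\,S_e(t-1).$$

Both models are RTGEMs with timescales $\{(0,1]\}$ and $\{(0,1],(1,2]\}$. They are saturated at $\{a\}$ by Proposition 1.

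*The observed laws agree.* Fix $x$. Since $\lambda_a+\lambda_{a'}$ is constant, the likelihood factor of $a$ and $a'$ depends on hidden events only through the $v_1$-events in $D_1=\bigcup_i[t_i-1,t_i)$. Here $t_i$ ranges over the events of $a$ and $a'$. The factor of $b$ depends only on the $v_e$-events in $D_2=\bigcup_{t:G(t)=1}[t-2,t-1)$.

If $[t_i-1,t_i)$ meets $[t-2,t-1)$, then $t-2<t_i<t$, and so $G(t)=0$. Hence $D_1$ and $D_2$ are disjoint. The two factors are therefore independent in both models, and each has the same expectation in both. So $q(x)$ is the same.

*The intervened laws differ.* After the intervention, the total rate of $a$ and $a'$ is a constant plus $d\,S_1(t)$. Up to a common positive constant, the probability of no observed event in $(0,2]$ is

$$\mathbf E\Big[e^{-d\int_0^2S_1(t)dt}\;e^{-\int_0^1S_e(t)dt}\Big].$$

For $e=2$ the factors are independent. It suffices to show that they are correlated for $e=1$.

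Let $\tau$ be the first $v_1$-event. The second factor is $f(\tau)=e^{-(1-\tau)_+}$. Put $\phi(y)=\int_0^yS_1(\tau+t)dt$. The process $\phi$ is independent of $\tau$, non-decreasing, and positive for $y>0$. The conditional mean of the first factor given $\tau=t$ is $g(t)=\mathbf E\,e^{-d\phi((2-t)_+)}$.

Both $f$ and $g$ are monotone, equal to 1 on $[2,\infty)$, and different from 1 on $(0,1)$. For an independent copy $\tau'$, the product $(f(\tau)-f(\tau'))(g(\tau)-g(\tau'))$ thus has constant sign, and it is non-zero when $\tau<1$ and $\tau'>2$. Its mean, which is twice the covariance, is non-zero. □

**Proof of Proposition 6.** *Identification in (a).* All bursts of size at least $K$ at time $t$ give the same complete density $p^t$ for the natural events. For $k+1\ge K$, the arguments for Proposition 1(a) and Lemma 4 give, for almost every $(x,t)$,

$$\epsilon^{-k}\int_{(0,\epsilon)^k} q\big(x\cup\{t,t+s_1,\dots,t+s_k\}\big)\,ds\;\to\;\mathbf E_\xi\int p^t(x,u|\xi)\,\lambda_a(t)^{k+1}du,$$

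where the added events have label $a$. Indeed, away from interval endpoints these events fill one count up to its threshold, and each of their intensities tends in mean to $\lambda_a(t)$.

Let $\mu$ be the image of $p^t\,du\,P(d\xi)$ under $\lambda_a(t)$. The limits give all moments of $r^K\mu(dr)$, and so determine this measure. Since $r>0$, they determine the mass of $\mu$, which is the observed density under the burst. Continuity in $t$ follows as in Theorem 3(c).

*The counterexamples.* Both use observed labels $a,a',b$ and a fair bit $\xi$. The rates of $(a,a')$ are $(1+\xi,2-\xi)$ during an initial phase and $(1,1)$ afterwards. The rate of $b$ is $1+\zeta G(t)$, where $G$ is an indicator determined by the earlier events of $a$ and $a'$. In the first model $\zeta=\xi$. In the second, $\zeta$ is an independent hidden bit with mean $\pi$.

For (a) with $n<K$, the initial phase is $(0,1]$ and $\pi=2^n/(1+2^n)$. Let $G(t)=1$ when no $a'$ has occurred and the counts of $a$ at lags $(0,1]$ and $(1,2]$ are exactly $0$ and $n$. This is a function of the truncated counts because $n<K$. If $G$ is ever non-zero, the events of $a$ and $a'$ in the initial phase are exactly $n$ events of $a$.

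For (b), the initial phase ends at the first event of $a$ or $a'$, or at time 1 if that is earlier, and $\pi=2/3$. Let $G(t)=1$ when $t\le1$, $a$ has occurred and $a'$ has not. If $G$ is ever non-zero, the initial phase ended with an event of $a$.

In each case, whenever $G$ is not identically zero, the conditional mean of $\xi$ given all events of $a$ and $a'$ is $\pi$. Since $b$ affects nothing, the two models have the same observed law.

Now inject the burst, or the single event, at time $1/2$. Consider the event that no natural $a$ or $a'$ occurs in $(0,2]$. Its probability is positive and does not depend on $\xi$, and on it $G=1$ for half a unit of time. Given this event, $\zeta$ has mean $1/2$ in the first model and $\pi\neq1/2$ in the second. The conditional laws of $b$ therefore differ. □

### A.3 The Upper Bound

Constants denoted $c$ and $C$ depend only on $\rho,B,t_h,\Delta$, and may change from line to line.

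We construct the process by thinning a unit-rate Poisson process of *candidates* $(t,\omega)\in(0,\infty)\times[0,1]$. At each candidate, place consecutive intervals of lengths $\lambda_l(t)$ in $[0,1]$, starting with that of $a$. The candidate receives the label whose interval contains $\omega$, and is discarded if there is none. Processes with injections use the same candidates. We write $Y_t^S$ and $\lambda_a^S$ for the outcome and intensity when $a$-events are injected at the times in $S$.

After a period of length $t_h$ with no candidates or injections, earlier events no longer matter. The probability that an interval of length $\ell$ contains no candidate-free period of this length is at most

$$\beta(\ell)=(1-e^{-t_h})^{\lfloor \ell/t_h\rfloor}.$$

For $t'>t$, comparison with a process restarted from an empty history at $t'-t$ gives $|\theta(t')-\theta(t)|\le\beta(t)$. Hence $\theta$ exists and $|\theta(t)-\theta|\le\beta(t)$.

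For large $T$, uniformly in $m$, we have $k\ge3$, $\delta\le\min\{1,\Delta\}$ and $n\delta\ge T/2$. Put $t_i=i\delta$ and define

$$\mu(dr)=\frac1n\sum_{i<n}\mathbf E\big[Y_{t_i}^{\{t_i\}};\ \lambda_a(t_i)\in dr\big],\qquad M_j=\int r^jd\mu .$$

This measure has at most $m$ atoms, all in $[\rho,1]$. Its mass is at most one, and differs from $\theta$ by at most $n^{-1}\sum_i\beta(t_i)\le C/T$.

**Lemma 8.** *The error $\eta=\max_{1\le j\le k}|\hat M_j-M_j|$ satisfies $\mathbf E\eta\le Ck^2T^{-1/(k+2)}$.*

*Proof.* We first bound the bias. Let $N$ count the $a$-events in a slot $I=(t,t+\delta]$. We use the multivariate Mecke equation (Last and Penrose, 2017, Theorem 4.4). It states that the expected sum of a non-negative function over $j$-tuples of distinct Poisson points equals the integral, over $j$ locations, of its expectation with points added at those locations.

Added candidates $(s_i,\omega_i)$, $i\le j$, are all labelled $a$ exactly when $\omega_i\le\lambda_a^S(s_i)$ for every $i$, where $S=\{s_1,\dots,s_j\}$. In that case the resulting process is the one with injections at $S$. Integrating over the $\omega_i$ gives

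$$\mathbf E[(N)_jY_t]=\int_{I^j}\mathbf E\Big[Y_t^S\prod_{i\le j}\lambda_a^S(s_i)\Big]ds. \tag{3}$$

With probability at least $1-(2B+1)\delta$, there is no candidate in $[t,t+\delta]$, nor in any translate of this interval by plus or minus a timescale endpoint. Suppose this holds. No natural event then occurs or changes its lag interval during the slot. As $a$ has no self-loop, $\lambda_a^S(s_i)=\lambda_a(t)$ for all $i$.

Also, at each later candidate, the times $t,s_1,\dots,s_j$ fall in the same interval of any given timescale, or all beyond its horizon. Since the threshold is one, induction shows that the processes with injections at $S$ and at $\{t\}$ label all candidates identically. Thus $Y_t^S=Y_t^{\{t\}}$.

All these variables lie in $[0,1]$, so (3) gives

$$|\mathbf E\hat M_j-M_j|\le(2B+1)\delta. \tag{4}$$

For the variance, put $X_i=(N_i)_jY_{t_i}/\delta^j$. Then $0\le X_i\le\bar X_i=(\bar N_i)_j/\delta^j$, where $\bar N_i$ counts the candidates in slot $i$. The $\bar X_i$ are independent with mean one, and

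$$\mathbf E\bar X_i^2=\sum_{l=0}^j\binom jl^2\,l!\,\delta^{-l}\le(4k/\delta)^k .$$

For $i<i'$, both $\mathbf E[X_iX_{i'}]$ and $\mathbf EX_i\,\mathbf EX_{i'}$ lie in $[0,1]$. So $|\mathrm{Cov}(X_i,X_{i'})|\le1$.

Suppose further that $\ell=t_{i'}-t_i-\Delta\ge0$. Let $X'$ be the version of $X_{i'}$ obtained by restarting from an empty history at $t_i+\Delta$. It is independent of $X_i$. Moreover $|X_{i'}-X'|\le\bar X_{i'}\mathbf 1_D$, where $D$ is the event that $(t_i+\Delta,t_{i'}]$ contains no candidate-free period of length $t_h$. Since $D$, $\bar X_i$ and $\bar X_{i'}$ are independent, $|\mathrm{Cov}(X_i,X_{i'})|\le2\beta(\ell)$.

Summing these bounds gives

$$\mathrm{Var}\,\hat M_j\le\frac{(4k/\delta)^k+C/\delta}{n}\le\frac{C(4k/\delta)^k}{T}=CT^{-2/(k+2)} .$$

Combine this with (4) and sum over $j\le k$. □

**Proof of Theorem 7(a).** The measure $\mu$ is feasible in Step 4. So the moments of $\hat\mu-\mu$ of orders $1,\dots,k$ are at most $2\eta$ in absolute value.

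Let $g$ be a polynomial of degree less than $k$ that is non-negative on $[\rho,1]$ and has $g(0)=1$. Write $\|g\|$ for the sum of the absolute values of its coefficients. Both $1-g$ and $rg$ have degree at most $k$ and no constant term. Hence

$$\Big|\int(1-g)\,d(\hat\mu-\mu)\Big|\le2\|g\|\eta,\qquad \int g\,d\hat\mu\le\frac1\rho\int rg\,d\hat\mu\le\frac1\rho\Big(\int g\,d\mu+2\|g\|\eta\Big).$$

It follows that

$$|\hat\theta-\theta|\le(1+1/\rho)\Big(2\|g\|\eta+\int g\,d\mu\Big)+C/T. \tag{5}$$

If $k=2m+1$, take $g=\prod_i(1-r/r_i)^2$, with the product over the atoms $r_i$ of $\mu$. Then $\int g\,d\mu=0$. Otherwise take $g=(1-r)^{k-1}$, so that $\int g\,d\mu\le(1-\rho)^{k-1}$. In this second case both $k$ and $m_T$ are at least $c\sqrt{\log T}$, so $(1-\rho)^{k-1}\le T^{-c/m_T}$.

In both cases $\|g\|\le(1+1/\rho)^k$. Choose $c_0=(4+4\log(1+1/\rho))^{-1/2}$, which ensures $k^2(1+1/\rho)^k\le T^{1/(4k)}$. Since $k+2\le2k$ and $k\le3m_T$, Lemma 8 gives

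$$\|g\|\,\mathbf E\eta\le CT^{-1/(4k)}\le CT^{-1/(12m_T)} .$$

Substitute this in (5). The leading constant can be absorbed for large $T$, because $(\log T)/m_T\ge\sqrt{\log T}$. □

### A.4 The Lower Bound

In this section put

$$k=\lfloor m_T\rfloor-1,\qquad \delta=\tfrac14T^{-1/(k+1)},\qquad\kappa=(1-\rho)/4 .$$

For large $T$ we have $k\ge2$. Also $\delta\to0$ uniformly in $m$, so we may assume $2\delta\le\min\{t_h,\Delta\}$. For $0\le i\le k$ define

$$r_i=\rho+\frac{i\kappa}k,\qquad \sigma_i=\frac{(-1)^i}{Zr_i}\binom ki,$$

where $Z\le2^k/\rho$ is chosen so that $\sum_i|\sigma_i|=1$. A $k$th finite difference annihilates polynomials of degree less than $k$, so $\sum_i\sigma_ir_i^j=0$ for $1\le j\le k$. The formula for the $k$th difference of $1/r$ gives

$$\bar\sigma:=\sum_i\sigma_i=\frac{k!\,(\kappa/k)^k}{Z\prod_ir_i}\ge\rho\Big(\frac\kappa{2e}\Big)^k. \tag{6}$$

**Lemma 9.** *Let $\mathbf E_i$ denote expectation for a Poisson process of rate $r_i$ on an interval of length $2\delta$. For every measurable function $\phi$ of its points with $|\phi|\le1$,*
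$$\Big|\sum_i\sigma_i\mathbf E_i\phi-\bar\sigma\,\phi(\emptyset)\Big|\le1/T .$$

*Proof.* Let $\phi_N$ be the mean of $\phi$ on $N$ independent uniform points. Expanding $e^{-2\delta r_i}$ gives

$$\mathbf E_i\phi=\sum_{N,l\ge0}\frac{(-1)^l(2\delta r_i)^{N+l}}{N!\,l!}\,\phi_N .$$

Multiply by $\sigma_i$ and sum over $i$. The term with $N+l=0$ gives $\bar\sigma\phi(\emptyset)$. The terms with $1\le N+l\le k$ vanish. The others contribute at most $\sum_{j>k}(4\delta)^j/j!\le(4\delta)^{k+1}=1/T$ in absolute value. □

**Proof of Theorem 7(b).** *Two models.* There are hidden labels $v_0,\dots,v_k$. Label $v_i$ has rate $\kappa|\sigma_i|$ if no hidden event has lag in $(0,2\delta]$, and rate zero otherwise. A $v_i$-event at time $s$ starts an *episode* $(s,s+2\delta]$ of type $i$. Episodes do not overlap. Given their start times, their types are independent with probabilities $|\sigma_i|$.

The rate of $a$ is $r_i$ during an episode of type $i$, and $r_0$ otherwise. The rate of $b$ is $\kappa$, except that it is $2\kappa$ during the second half of a *responsive* episode whenever some $a$-event has lag in $(0,\delta]$. Any such $a$-event lies in the same episode. In model $P_+$ the even types are responsive, and in $P_-$ the odd types are.

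The total rate is at most $\rho+4\kappa=1$. The only positive endpoints are $\delta$ and $2\delta$, and $\lambda_a$ takes $k+1\le m$ values. So both models are in $\mathcal C_m$.

*The observed laws are close.* The start times have the same law in both models. Given these times, the events in different episodes are independent, and the events outside episodes are independent of them and have a common law.

Let $D$ be a measurable set of observations within one episode. Then $P_+(D)-P_-(D)=\sum_i\sigma_i\mathbf E_i\phi$. Here $\phi$ is the conditional probability of $D$ given the $a$-events in a responsive episode, minus that in an unresponsive one. We have $|\phi|\le1$ and $\phi(\emptyset)=0$. By Lemma 9, each episode contributes at most $1/T$ to the total variation distance. On average at most $\kappa T$ episodes start by time $T$, so the observed laws are within $\kappa\le1/4$ of each other.

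*The effects differ.* Inject an $a$-event at $t\ge\delta$, and condition on the start times. For each episode $e$ meeting $(t,t+\Delta]$, let $L_e$ be the length of time in this window during which $e$ would double the rate of $b$ if it were responsive. This is a function of the natural $a$-events in $e$.

Put $\phi_e=1-\exp(-\kappa L_e)$. Let $w_e^+$ and $w_e^-$ be the sums of $|\sigma_i|\mathbf E_i\phi_e$ over even and odd $i$ respectively. The conditional mean of the outcome under $P_\pm$ is $\exp(-\kappa\Delta)\prod_e(1-w_e^\pm)$. By Lemma 9,

$$w_e^+-w_e^-\ge\bar\sigma\phi_e(\emptyset)-1/T .$$

Telescoping gives

$$\prod_e(1-w_e^-)-\prod_e(1-w_e^+)=\sum_e\pi_e\,(w_e^+-w_e^-),$$

where $\pi_e$ is a product of factors belonging to the other episodes. The episodes are disjoint, so $\exp(-\kappa\Delta)\le\pi_e\le1$.

Every $\phi_e(\emptyset)$ is non-negative. If $e$ starts in $[t-\delta,t-\delta/2]$, the injected event alone gives $L_e\ge\delta/2$, and so $\phi_e(\emptyset)\ge\kappa\delta/4$. At most one episode starts in that interval. One does so with probability at least $(\delta/2)\kappa(1-2\kappa\delta)\ge\kappa\delta/4$. On average at most $1+\kappa\Delta$ episodes meet the window. Averaging over the start times and letting $t\to\infty$, we obtain

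$$\theta_--\theta_+\ge c\,\bar\sigma\delta^2-C/T .$$

By (6), $1/(T\bar\sigma\delta^2)\le16\rho^{-1}(4\delta)^{k-1}(2e/\kappa)^k$. This tends to zero with $\delta$, uniformly in $k\ge2$. For large $T$, therefore,

$$\theta_--\theta_+\ge c\Big(\frac\kappa{2e}\Big)^kT^{-2/(k+1)}\ge T^{-C/m_T},$$

where we used $k+1\ge m_T/2$ and $k\le m_T\le(\log T)/m_T$.

Finally, the two observed laws share mass at least $3/4$. Every estimator thus satisfies

$$\mathbf E_+|\hat\theta-\theta_+|+\mathbf E_-|\hat\theta-\theta_-|\ge\tfrac34(\theta_--\theta_+),$$

and the claim follows after increasing $C$. □
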